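\documentclass[review]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\eps}{\boldsymbol{\epsilon}}

\begin{document}

\begin{frontmatter}

\title{On characterizing the covariance matrix by a single noise distribution}
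\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among scatter functionals that are continuous at the normal distributions, only the covariance matrix is additive over all independent sums, and only the covariance matrix is full affine equivariant. We strengthen both results. For the first, additivity under one explicit noise distribution is enough, whereas additivity under Gaussian noise is not. If the functional is continuous everywhere and the dimension is at least two, then any single noise distribution is enough, the Gaussian included, and the scatter of the noisy vector need only be some function of the scatter of the signal. In dimension one, a noise with finite moments of all orders is enough exactly when it is not Gaussian, and no finite number of moments can replace this assumption. For the second result, no continuity is needed, and in dimension at least two it suffices that each diagonal element depend only on the corresponding marginal distribution. We also give versions for shape functionals.
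\end{abstract}

\begin{keyword}
Additivity\sep affine equivariance\sep factor analysis\sep scatter functional\sep shape functional
\MSC[2020] 62H05 \sep 62E10 \sep 60E10
\end{keyword}

\end{frontmatter}

\section{The covariance matrix under a fixed noise}\label{sec:intro}

Let $\mathcal{P}_p$ be the set of distributions on $\R^p$ with finite second moments. Throughout, $\D_p$ is either the set of members of $\mathcal{P}_p$ with a nonsingular covariance matrix or the set of those with a Lebesgue density. The same choice is made in every dimension, and all results hold for both. Either class is closed under invertible affine maps and under convolution with members of $\mathcal{P}_p$. Functionals act on distributions, and we write $\bS(\bx)=\bS(F)$ and $\bx\in\D_p$ when $\bx\sim F\in\D_p$. The characteristic function of $F$ is $\varphi_F$.

\begin{definition}\label{def:scatter}
A scatter functional is a map $\bS$ from $\D_p$ to the positive definite $p\times p$ matrices such that $\bS(\bA\bx+\bb)=\bA\bS(\bx)\bA^\top$ for every invertible $\bA$ and every $\bb$. We always standardize it so that $\bS\{\mathcal{N}(\bo,\bI_p)\}=\bI_p$.
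\end{definition}

Two further properties of the covariance matrix are used in methods into which one would like to plug other scatter functionals.
\begin{itemize}
\item[\#1] \emph{Additivity}: $\bS(\bx+\by)=\bS(\bx)+\bS(\by)$ for all independent $\bx,\by\in\D_p$.
\item[\#2] \emph{Full affine equivariance}: there are positive semidefinite valued maps $\bS_k$ on $\mathcal{P}_k$, $k\in\mathbb{N}$, with $\bS_p=\bS$ on $\D_p$ and $\bS_k(\bA\bx+\bb)=\bA\bS_\ell(\bx)\bA^\top$ for all $\bx\in\mathcal{P}_\ell$, $\bA\in\R^{k\times\ell}$ and $\bb\in\R^k$.
\end{itemize}
Motivated by a question of Nordhausen and Tyler \cite{NT}, Virta \cite{V1} used the central limit theorem to show that either property, combined with continuity at the normal distributions, forces $\bS=\Cov$. The continuity in \cite{V1} refers to weak convergence and fails for $\Cov$ itself. The revised version \cite{V2} corrects this by using the Wasserstein distance, and also shows that in \#1 it is enough to consider identically distributed summands.

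In a model $\bx+\eps$, such as the factor model, the signal $\bx$ is typically arbitrary while the type of the noise $\eps$ is specified. Such a model calls for much less than \#1.

\begin{definition}\label{def:noise}
Fix $G\in\D_p$. A scatter functional $\bS$ is $G$-additive if $\bS(F*G)=\bS(F)+\bS(G)$ for all $F\in\D_p$. It is $G$-compatible if $\bS(F*G)$ depends on $F\in\D_p$ only through $\bS(F)$.
\end{definition}

Additivity implies $G$-additivity, which implies $G$-compatibility. Similarly, taking $\bA=(1,0,\ldots,0)$ in \#2 gives the following weaker property.

\begin{definition}\label{def:marginal}
A scatter functional $\bS$ is marginally consistent if $\{\bS(\bx)\}_{11}$ depends only on the distribution of the first component $x_1$.
\end{definition}

We answer three questions raised in \cite{V2}: whether additivity under Gaussian noise characterizes $\Cov$, whether continuity can be dropped from the characterization by \#2, and whether the characterizations extend to shape functionals. The first is treated as a case of the question of which single noise distributions characterize $\Cov$. The argument of \cite{V1,V2} does not apply to it, because $G$-additivity says nothing directly about sums of copies of the signal.

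There are two related lines of earlier work. Dudley \cite[Theorem 5]{Dudley}, following Obenchain and Davies, proved that for $p\ge2$ a scatter statistic that is equivariant under singular maps is a multiple of the sample covariance matrix. We borrow his ideas of building an inner product from the functional and of obtaining singular equivariance by a passage to the limit. His result concerns empirical distributions, for which the inner product is finite-dimensional. On the real line, Mattner \cite{M99,M04}, building on Ruzsa and Sz\'ekely \cite{RS}, classified the continuous additive functionals in terms of cumulants, and Whitmeyer \cite{Whit} characterized the variance by additivity and monotonicity in the convex order. These results assume additivity for all pairs of distributions. The general device of smoothing a signed measure until it is dominated by a probability distribution, which we use twice, is familiar from \cite{RS,M99}.

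\section{Three regularity conditions}

Let $d_2$ be the Wasserstein distance of order two on $\mathcal{P}_p$, that is, the infimum of $(\E\|\bx-\by\|^2)^{1/2}$ over all couplings. Convergence in $d_2$ is equivalent to weak convergence together with convergence of $\E\|\bx\|^2$ \cite[Lemma 8.3]{BF}. In particular, the central limit theorem holds in $d_2$.

\begin{definition}\label{def:cont}
A matrix-valued functional $\bS$ on $\D_p$ is
\begin{itemize}
\item[i)] continuous if it is $d_2$-continuous on $\D_p$;
\item[ii)] normal continuous if it is $d_2$-continuous at each nonsingular normal distribution;
\item[iii)] linearly continuous if, for every $k$ and every fixed $\by\in\mathcal{P}_k$, the map $\bA\mapsto\bS(\bA\by)$ is continuous on $\{\bA\in\R^{p\times k}:\bA\by\in\D_p\}$.
\end{itemize}
\end{definition}

Condition i) holds for $\Cov$ and implies the other two. Condition ii) is the one used in \cite{V2}. Condition iii) involves only finite-dimensional families of distributions: in a factor model it asks that the scatter vary continuously with the loadings.

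We record a consequence of $G$-additivity. Let $\eps\sim G$ be independent of $\bx\in\D_p$ and let $\bA$ be invertible. Writing $\bx+\bA\eps=\bA(\bA^{-1}\bx+\eps)$ gives $\bS(\bx+\bA\eps)=\bS(\bx)+\bA\bS(G)\bA^\top$, so the property passes to all invertible affine images of $G$. Moreover, $\bS\{n^{-1/2}\sum_{i=1}^n(\eps_i-\E\eps_i)\}=\bS(G)$ for independent $\eps_i\sim G$. If $\bS$ is also normal continuous, letting $n\to\infty$ as in \cite{V1,V2} yields $\bS(G)=\Cov(G)$. In that case $\bT=\bS-\Cov$ vanishes at the normal distributions and
\begin{equation}\label{eq:inv}
\bT(\bx+\bA\eps)=\bT(\bx)\qquad\text{for all $\bx\in\D_p$ and invertible $\bA$.}
\end{equation}

\section{The main results}\label{sec:main}

Two distributions in $\D_p$ will be used repeatedly. The first, $W$, is a multivariate $t$-distribution with three degrees of freedom, with density $w(\bx)\propto(1+\|\bx\|^2)^{-(p+3)/2}$. The second, $L$, has density proportional to $\prod_{j=1}^p(\sin x_j/x_j)^4$, and $\varphi_L$ vanishes outside $[-4,4]^p$. We write $W_s$ and $L_s$ for their images under multiplication by $s>0$. The lemmas quoted below are proved in \ref{sec:app}.

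Our first result keeps the regularity condition of \cite{V2}.

\begin{proposition}\label{prop:one}
Let $p\ge1$ and $G\in\D_p$.
\begin{itemize}
\item[i)] Suppose that $\varphi_G$ vanishes on a nonempty open set and that $G=W_r*H$ for some $r>0$ and $H\in\mathcal{P}_p$. Then $\Cov$ is the only normal continuous $G$-additive scatter functional.
\item[ii)] If $\varphi_G$ vanishes on no nonempty open set, then there is a normal continuous $G$-additive scatter functional other than $\Cov$.
\end{itemize}
\end{proposition}

Thus in the characterization by \#1 the distribution of $\by$ may be fixed to be $W*L$. The distributions covered by i) are $d_2$-dense in $\D_p$, since they include $F*W_r*L_r$ for all $F\in\D_p$ and $r>0$.

\begin{proof}
i) After an affine transformation of $G$ we may assume that $r=1$ and that $H$ has mean zero. We first claim that, for $F_1,F_2\in\D_p$,
\begin{equation}\label{eq:annulus}
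\bT(F_1)=\bT(F_2)\quad\text{if $\varphi_{F_1}-\varphi_{F_2}$ has compact support in $\R^p\setminus\{\bo\}$.}
\end{equation}
Let $O$ be a nonempty open set on which $\varphi_G=0$. For each $\bt\ne\bo$ there is an invertible $\bA$ with $\bA^\top\bt\in O$. By compactness there are invertible $\bA_1,\ldots,\bA_m$ such that $\prod_i\varphi_G(\bA_i^\top\bt)=0$ on the support of $\varphi_{F_1}-\varphi_{F_2}$. Hence $F_1$ and $F_2$ have the same convolution with the distribution of $\sum_i\bA_i\eps_i$, where the $\eps_i\sim G$ are independent. Now \eqref{eq:annulus} follows from \eqref{eq:inv}.

Let $\bx\sim F\in\D_p$ have mean zero. For $s>0$, let $F_s$ be the distribution of $\bx+s\bv$, with $\bv\sim H$ independent of $\bx$. By \eqref{eq:inv}, $\bT(F)=\bT(F_s*W_s)$. By Lemma \ref{lem:germ} and \eqref{eq:annulus} there is $J_s\in\D_p$ with
\[
\bT(J_s)=\bT(F)\quad\text{and}\quad d_2\big[J_s,\ \mathcal{N}\{\bo,\Cov(F_s)\}*W_s\big]\le s.
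\]
As $s\to0$ we have $J_s\to\mathcal{N}\{\bo,\Cov(F)\}$ in $d_2$, so normal continuity gives $\bT(F)=\bo$.

ii) For $F\in\mathcal{P}_p$ put
\[
K(F)=\{\by\in\R^p:\ |\bt^\top\by|\le1\text{ whenever }\varphi_F(\bt)\ne0\}.
\]
This set is closed, convex and symmetric. It is bounded because $\varphi_F\ne0$ near the origin. Let $\bT_0(F)$ be the covariance matrix of the uniform distribution on $K(F)$, relative to Lebesgue measure on its linear span, with $\bT_0(F)=\bo$ if $K(F)=\{\bo\}$. Since $K(\bA\bx+\bb)=\bA K(\bx)$ for invertible $\bA$, the functional $\bT_0$ is affine equivariant. It vanishes at the normal distributions, so $\bS=\Cov+\bT_0$ is a scatter functional.

The open set $\{\varphi_G\ne0\}$ is dense. Therefore $K(G)=\{\bo\}$, and $\{\varphi_F\varphi_G\ne0\}$ is dense in $\{\varphi_F\ne0\}$, which gives $K(F*G)=K(F)$. Thus $\bS$ is $G$-additive. If $F_n$ converges to a normal distribution and $R>0$, then eventually $\varphi_{F_n}$ has no zeros in the ball of radius $R$, and $K(F_n)$ lies in the ball of radius $1/R$. Thus $\bS$ is normal continuous. Finally, $K(L)$ has nonempty interior, so $\bS(L)\ne\Cov(L)$.
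\end{proof}

The next result has no regularity condition.

\begin{proposition}\label{prop:marg}
Let $p\ge2$ and let $\bS$ be a marginally consistent scatter functional. Then $\bS=\Cov$, and this remains true if $\bS$ is allowed positive semidefinite values. Consequently, for every $p\ge1$, $\Cov$ is the only full affine equivariant scatter functional.
\end{proposition}

\begin{proof}
Below, $Z,Z'$ are standard normal variables, independent of each other and of everything else. A member of $\D_1$ or $\D_2$ can be completed to a member of $\D_p$ by appending independent normal components. So there is a function $v\ge0$ on $\D_1$ with $\{\bS(\bx)\}_{11}=v(x_1)$. Equivariance under an invertible matrix with first row $\ba^\top$ gives
\begin{equation}\label{eq:proj}
\ba^\top\bS(\bx)\ba=v(\ba^\top\bx),\qquad \bx\in\D_p,\ \ba\ne\bo.
\end{equation}
In particular $v(\tau Z+b)=\tau^2$ for $\tau\neq0$, and if $(X,Y)\in\D_2$ then $v(aX+bY)$ is a quadratic form in $(a,b)\ne(0,0)$. For $X\in\D_1$ the variables $X\pm\tau Z$ have the same distribution, so the cross term of the form for $(X,Z)$ vanishes and
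\begin{equation}\label{eq:gauss}
v(X+\tau Z)=v(X)+\tau^2.
\end{equation}

For arbitrary $X\in\mathcal{P}_1$ put $V(X)=v(X+\tau Z)-\tau^2$. By \eqref{eq:gauss} this does not depend on $\tau>0$ and equals $v$ on $\D_1$. Letting $\tau\to0$ shows that $V\ge0$. For any $(X,Y)\in\mathcal{P}_2$ we have $(X+Z,Y+Z')\in\D_2$, and hence
\[
V(aX+bY)=v\{a(X+Z)+b(Y+Z')\}-a^2-b^2
\]
is a quadratic form in $(a,b)$; at $(0,0)$ use $V(0)=0$. Also, $V$ is shift invariant and $V(Z)=1$. Lemma \ref{lem:quad} gives $V=\Var$, and \eqref{eq:proj} gives $\bS=\Cov$.

This proves the last assertion too when $p\ge2$. When $p=1$, the member $\bS_2$ of the family in \#2 satisfies $\ba^\top\bS_2(\bx)\ba=\bS_1(\ba^\top\bx)$. It is therefore standardized and marginally consistent, so $\bS_2=\Cov$ on $\D_2$ and $\bS_1=\Var$ on $\D_1$.
\end{proof}

Proposition \ref{prop:marg} allows us to handle an arbitrary noise.

\begin{proposition}\label{prop:any}
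Let $p\ge2$ and let $G\in\D_p$ be arbitrary. If a scatter functional $\bS$ is linearly continuous and $G$-compatible, then $\bS=\Cov$. In particular, $\Cov$ is the only continuous $G$-additive scatter functional.
\end{proposition}

\begin{proof}
Let $\bx\in\D_p$ and $\bz\sim\mathcal{N}\{\bo,\bS(\bx)\}$, and let $\eps\sim G$ be independent of both. For $\delta>0$ put $\bD_\delta=\mathrm{diag}(1,\delta,\ldots,\delta)$ and $\bE_\delta=\mathrm{diag}(\delta,1,\ldots,1)$. The vectors $\bE_\delta^{-1}\bD_\delta\bx$ and $\bE_\delta^{-1}\bD_\delta\bz$ have the same scatter. Adding $\eps$ and multiplying by $\bE_\delta$ gives
\[
\bS(\bD_\delta\bx+\bE_\delta\eps)=\bS(\bD_\delta\bz+\bE_\delta\eps).
\]
At $\delta=0$ both arguments still belong to $\D_p$, so linear continuity yields
\[
\bS(x_1,\epsilon_2,\ldots,\epsilon_p)=\bS(z_1,\epsilon_2,\ldots,\epsilon_p).
\]
By equivariance, the $(1,1)$ element on the right is $c\{\bS(\bx)\}_{11}$, where $c=\{\bS(Z,\epsilon_2,\ldots,\epsilon_p)\}_{11}>0$ for a standard normal $Z$ independent of $\eps$. The left side depends on $\bx$ only through the distribution of $x_1$. Thus $\bS$ is marginally consistent, and Proposition \ref{prop:marg} applies.
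\end{proof}

In dimension one the answer for continuous functionals depends on the noise.

\begin{proposition}\label{prop:line}
Let $p=1$.
\begin{itemize}
\item[i)] If $G\in\D_1$ is not normal and has finite moments of all orders, then $\Var$ is the only continuous $G$-additive scatter functional.
\item[ii)] This conclusion fails for every normal $G$. For each $m\in\mathbb{N}$ it also fails for some non-normal $G\in\D_1$ with a finite $m$th moment.
\end{itemize}
\end{proposition}

\begin{proof}
i) The functional $T=S-\Var$ is continuous and satisfies \eqref{eq:inv}. It is enough to show that, for $F_1,F_2\in\D_1$,
\begin{equation}\label{eq:local}
T(F_1)=T(F_2)\quad\text{if $\varphi_{F_1}=\varphi_{F_2}$ on $[-r,r]$ for some $r>0$.}
\end{equation}
Indeed, let $N$ be the normal distribution with the mean and variance of a given $F\in\D_1$. Lemma \ref{lem:germ}, \eqref{eq:local} and continuity give $T(F*W_s)=T(N*W_s)$, and letting $s\to0$ gives $T(F)=T(N)=0$.

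Fix $\delta>0$, and let $Q=W_\delta*L_\delta$ have density $q$. Choose $I=[-M,M]$ and a smooth even function $\zeta$, supported in the interior of $I$, with $\zeta=1$ on the support of $\varphi_Q$. Write $\|\cdot\|$ for the norm of $C^4(I)$. For $\sigma\ge1$, let $n_\sigma$ be the density of $\mathcal{N}(0,\sigma^2)$ and $g_\sigma(t)=e^{-\sigma^2t^2/2}$. The positive constants below may depend on $\delta$ and $\zeta$, but not on $\sigma$.

For real even $h\in C^4(I)$, let $k_h$ be the inverse Fourier transform of $\zeta h$. It is real, and four integrations by parts give $|k_h(x)|\le C\|h\|(1+|x|)^{-4}$. The density $w_\delta$ of $W_\delta$ is comparable to $(1+|x|)^{-4}$, so $|w_\delta*k_h|\le C\|h\|w_\delta$. Also $w_\delta*n_\sigma\ge c\sigma^{-1}w_\delta$, because $\sigma n_\sigma$ is bounded below on $[-1,1]$. Convolving with $L_\delta$, we obtain
\begin{equation}\label{eq:dom}
|q*k_h|\le C\|h\|q,\qquad q*n_\sigma\ge c\sigma^{-1}q.
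\end{equation}
Let $\mathcal{U}$ be the set of real even $f\in C^4(I)$ with $f(0)=1$ and $\|f-g_\sigma\|<c/(C\sigma)$. For $f\in\mathcal{U}$, the function $q*(n_\sigma+k_{f-g_\sigma})$ is nonnegative by \eqref{eq:dom}. Its Fourier transform is $\varphi_Qf$, extended by zero outside $I$. It is therefore the density of some $Q_f\in\D_1$, and by \eqref{eq:dom} the map $f\mapsto Q_f$ is continuous from $\mathcal{U}$ to $(\D_1,d_2)$.

Take a smooth even $\chi:\R\to[0,1]$ that is supported in $[-r,r]$ and equals one near zero. The norm $\|(1-\chi)g_\sigma\|$ decays exponentially in $\sigma^2$, so we can fix $\sigma$ such that $f_*=\chi g_\sigma\in\mathcal{U}$. Let $\Gamma$ be the group in Lemma \ref{lem:dense}. For $0<\theta<1$, that lemma shows that the logarithm of $\{\theta+(1-\theta)\chi\}g_\sigma$ lies in the closure of $\Gamma$. Letting $\theta\to0$, we find $u_n\in\Gamma$ such that $f_n=e^{u_n}\to f_*$ in $C^4(I)$. In particular $f_n\in\mathcal{U}$ for large $n$.

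By the definition of $\Gamma$ we have $f_n=\varphi_{A_n}/\varphi_{B_n}$ on $I$, where $A_n$ and $B_n$ are distributions of finite, possibly empty, sums $\sum_ia_i\epsilon_i$ with $a_i\ne0$ and independent $\epsilon_i\sim G$. Since $\varphi_Q$ vanishes outside $I$, we have $Q_{f_n}*B_n=Q*A_n$. By \eqref{eq:inv}, $T(F*Q_{f_n})=T(F*Q)$ for every $F\in\D_1$, and in the limit $T(F*Q_{f_*})=T(F*Q)$. But $f_*$ vanishes outside $[-r,r]$, so $F_1*Q_{f_*}=F_2*Q_{f_*}$. Hence $T(F_1*Q)=T(F_2*Q)$, and letting $\delta\to0$ proves \eqref{eq:local}.

ii) Choose $\alpha>m$ of the form $4j+1$, $j\ge1$. For $F\in\mathcal{P}_1$, let $\rho\in(0,\infty]$ be the first positive zero of $\varphi_F$, and put $\psi_F=\log|\varphi_F|$ on $[0,\rho)$. For $0\le t<\rho/4$ define
\[
m_F(t)=\max_{0\le s\le t}\big|\psi_F(4s)-(4+2^\alpha)\psi_F(2s)+2^{\alpha+2}\psi_F(s)\big|,
\]
and put $m_F(t)=\infty$ for $t\ge\rho/4$. This function is nondecreasing and tends to zero at the origin. If $\rho<\infty$, it tends to infinity as $t\uparrow\rho/4$. With $\kappa(u)=\min\{1,\max(u-1,0)\}$, let
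\[
T_0(F)=\int_0^\infty\kappa\{m_F(t)\}\,t^{-3}\,dt<\infty.
\]
A change of variable gives $T_0(aX+b)=a^2T_0(X)$, and $T_0(L)>0$ because $\varphi_L$ has a zero.

Suppose that $F_n\to F$ weakly. Then $m_{F_n}(t)\to m_F(t)$ for $t<\rho/4$ by locally uniform convergence of the characteristic functions, and $m_{F_n}(t)\to\infty$ for $t\ge\rho/4$ by monotonicity. For large $n$ the integrands vanish on a common neighbourhood of zero. Dominated convergence gives $T_0(F_n)\to T_0(F)$.

The difference operator in the definition of $m_F$ annihilates $s^2$ and $s^\alpha$. Hence $T_0(G)=0$ and $T_0(F*G)=T_0(F)$ whenever $\log|\varphi_G(t)|$ is a linear combination of $t^2$ and $|t|^\alpha$ on all of $\R$. For such $G$, the scatter functional $\Var+T_0\neq\Var$ is continuous and $G$-additive. This covers the normal distributions and the distributions of Lemma \ref{lem:linnik}.
\end{proof}

We close with shape functionals. These are positive definite valued maps on $\D_p$ with $\bS(\bA\bx+\bb)\propto\bA\bS(\bx)\bA^\top$ for invertible $\bA$, where $\propto$ means equality up to a positive factor that may depend on all arguments. We normalize them to have trace one.

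\begin{proposition}\label{prop:shape}
Let $p\ge3$ and let $\bS$ be a shape functional satisfying one of the following conditions.
\begin{itemize}
\item[i)] Up to a positive factor, the upper left $2\times2$ block of $\bS(\bx)$ depends only on the distribution of $(x_1,x_2)$.
\item[ii)] $\bS$ is linearly continuous, and there is $G\in\D_p$ such that $\bS(F*G)$ is a linear combination of $\bS(F)$ and $\bS(G)$ for each $F\in\D_p$.
\end{itemize}
Then $\bS(F)\propto\Cov(F)$ for all $F\in\D_p$.
\end{proposition}

\begin{proof}
i) There is a function $R$ on $\D_2$ with $\{\bS(\bx)\}_{11}/\{\bS(\bx)\}_{22}=R(x_1,x_2)$. By equivariance,
\begin{equation}\label{eq:ratio}
\frac{\ba^\top\bS(\bx)\ba}{\bb^\top\bS(\bx)\bb}=R(\ba^\top\bx,\bb^\top\bx)\qquad\text{for linearly independent }\ba,\bb.
\end{equation}
For $\by\in\D_2$, let $\bz\sim\mathcal{N}(\bo,\bI_{p-2})$ be independent of $\by$. Let $\bS'(\by)$ be the upper left $2\times2$ block of $\bS(\by,\bz)$ divided by $\{\bS(\by,\bz)\}_{33}$. The unknown factors cancel in this quotient, so $\bS'$ is affine equivariant. It is standardized, since orthogonal invariance gives $\bS\{\mathcal{N}(\bo,\bI_p)\}\propto\bI_p$. By \eqref{eq:ratio}, $\{\bS'(\by)\}_{11}=R(y_1,z_1)$, so $\bS'$ is marginally consistent. Proposition \ref{prop:marg} gives $\bS'=\Cov$, whence $R(y_1,y_2)=\Var(y_1)/\Var(y_2)$. By \eqref{eq:ratio}, the quotient $\ba^\top\bS(\bx)\ba/\ba^\top\Cov(\bx)\ba$ does not depend on $\ba\neq\bo$.

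ii) Put $\bD_\delta=\mathrm{diag}(1,1,\delta,\ldots,\delta)$ and $\bE_\delta=\mathrm{diag}(\delta,\delta,1,\ldots,1)$, and let $\eps\sim G$ be independent of $\bx$. For $\delta>0$, the assumption and equivariance give real $\alpha_\delta,\beta_\delta$ with
\[
\bS(\bD_\delta\bx+\bE_\delta\eps)=\alpha_\delta\bD_\delta\bS(\bx)\bD_\delta+\beta_\delta\bE_\delta\bS(\eps)\bE_\delta.
\]
As $\delta\to0$, the left side tends to $\bS(x_1,x_2,\epsilon_3,\ldots,\epsilon_p)$. The matrices $\bD_\delta\bS(\bx)\bD_\delta$ and $\bE_\delta\bS(\eps)\bE_\delta$ tend to nonzero matrices supported on complementary diagonal blocks. These limits are linearly independent, so $\alpha_\delta$ and $\beta_\delta$ converge. Thus the upper left block of $\bS(x_1,x_2,\epsilon_3,\ldots,\epsilon_p)$ is a multiple of that of $\bS(\bx)$. Both blocks are positive definite, so i) holds.
\end{proof}

\section{Discussion}

The answer to the question of \cite{V2} on Gaussian noise depends on the dimension and on where continuity is required. Among normal continuous functionals, Gaussian noise does not characterize $\Cov$ in any dimension. The example in Proposition \ref{prop:one} is defined on all of $\mathcal{P}_p$ and is additive for singular Gaussian noise as well, as the formulation in \cite{V2} requires. Among continuous functionals, Gaussian noise characterizes $\Cov$ if and only if $p\ge2$, by Propositions \ref{prop:any} and \ref{prop:line}.

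For robust statistics, Proposition \ref{prop:any} means that specifying the noise does not rescue the plug-in approach. Weak continuity implies linear continuity, and $\Cov$ is not weakly continuous. So for $p\ge2$ there is no weakly continuous scatter functional on $\D_p$ and no noise distribution in $\D_p$ for which the scatter of the observation is a function of the scatter of the signal.

Some cases are not covered. Proposition \ref{prop:one} does not decide the noises whose characteristic function vanishes on an open set but which have no $t$-component. Proposition \ref{prop:line} does not classify the univariate noises with finitely many moments. Our proofs also use the richness of the two classes $\D_p$, whereas the additivity result of \cite{V2} applies to smaller domains as well.

\appendix

\section{Auxiliary results}\label{sec:app}

The first lemma replaces the continuity assumption in the characterization by \#2. Its first step, summing small independent variables, is a standard automatic continuity argument, used in a similar way in \cite{Whit}. Its last step concerns rearrangement invariant linear functionals, for whose general theory see \cite{FK}; we prove the case we need.

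\begin{lemma}\label{lem:quad}
Let $V:\mathcal{P}_1\to[0,\infty)$ be shift invariant with $V\{\mathcal{N}(0,1)\}=1$. Suppose that $(a,b)\mapsto V(aX+bY)$ is a quadratic form for every $(X,Y)\in\mathcal{P}_2$. Then $V=\Var$.
\end{lemma}

\begin{proof}
On the square integrable variables of any probability space, $V$ satisfies the parallelogram law. Hence $B(X,Y)=\{V(X+Y)-V(X-Y)\}/4$ is symmetric and biadditive. By assumption it is homogeneous in each argument. So $B$ is a positive semidefinite bilinear form and $V^{1/2}$ is a seminorm. Shift invariance gives $B(1,Y)=0$. If $Y$ is symmetric about zero and independent of $X$, then $B(X,Y)=0$, that is, $V(X+Y)=V(X)+V(Y)$.

\emph{Step 1.} There is $C<\infty$ with $V(X)\le C\,\E X^2$ for all symmetric $X$. Otherwise, by scaling, there are independent symmetric $X_k$ with $\E X_k^2\le4^{-k}$ and $V(X_k)\ge k$. Their sum $Y$ is square integrable, and $V(Y)=V(Y-X_k)+V(X_k)\ge k$ for every $k$, which is impossible.

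\emph{Step 2.} Put $V_0(X)=V(X-X')/2=V(X)-B(X,X')$, where $X'$ is an independent copy of $X$. Taking an independent copy of a pair $(X,Y)$ shows that $V_0^{1/2}$ is a seminorm. By Step 1, $V_0\le C\,\Var$, so $V_0$ is $d_2$-continuous. It is also additive over independent sums. Thus $V_0(X)=V_0\{n^{-1/2}\sum_{i=1}^n(X_i-\E X)\}$ for independent copies $X_i$, and the central limit theorem gives $V_0=\Var$.

\emph{Step 3.} It remains to show that $B(X,Y)=0$ for all independent $X,Y$. Fix $Y$, let $U$ be uniform on $(0,1)$ and independent of $Y$, and put $\ell(f)=B\{f(U),Y\}$ for $f\in L^2(0,1)$. The functional $\ell$ is linear, vanishes on constants, and depends only on the distribution of $f$. So it suffices to prove $\ell(f)=0$ for nondecreasing $f$ with integral zero.

Let $Pf(t)=[f(t/2)+f\{(t+1)/2\}]/2$. This is a contraction of $L^2(0,1)$ that preserves integrals. For every $g\in L^2(0,1)$, the function $Pg$ has the same distribution as
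\[
(Pg)(2t\bmod1)=\tfrac12\big[g(t)+g\{(t+\tfrac12)\bmod 1\}\big],
\]
and therefore $\ell(Pg)=\ell(g)$. With $N=2^n$ we have $P^nf(t)=N^{-1}\sum_{k=0}^{N-1}f\{(t+k)/N\}$. For $0<s<t<1$, monotonicity and telescoping give
\[
0\le P^nf(t)-P^nf(s)\le N^{-1}\big[f\{(t+N-1)/N\}-f(s/N)\big].
\]
Since $P^nf$ has integral zero,
\[
\|P^nf\|_2^2=\iint_{s<t}\{P^nf(t)-P^nf(s)\}^2\,ds\,dt\le4N^{-1}\|f\|_2^2.
\]
Hence $g=\sum_{n\ge0}P^nf$ converges in $L^2(0,1)$. We have $f=g-Pg$, so $\ell(f)=0$.
\end{proof}

The second lemma takes over the role of the central limit theorem.

\begin{lemma}\label{lem:germ}
Let $F\in\mathcal{P}_p$ and $s>0$, and let $N_F$ be the possibly singular normal distribution with the mean and covariance matrix of $F$. There are $J_n\in\mathcal{P}_p$ with densities such that $J_n\to N_F*W_s$ in $d_2$ and each $\varphi_{J_n}-\varphi_{F*W_s}$ has compact support in $\R^p\setminus\{\bo\}$.
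\end{lemma}

\begin{proof}
By scaling we may take $s=1$. We use the elementary bounds
\begin{equation}\label{eq:w}
w(\bx-\by)\le C(1+\|\by\|)^{p+3}w(\bx),\qquad\|\nabla w\|\le Cw,\qquad w*w\le Cw.
\end{equation}
The last holds because one of $\|\by\|$ and $\|\bx-\by\|$ is at least $\|\bx\|/2$.

Suppose first that $F$ has compact support; constants may now depend on $F$. The signed measure $\mu=N_F-F$ has absolute moments of all orders and annihilates the polynomials of degree at most two. Let $k$ be a real even Schwartz function whose Fourier transform is compactly supported and equal to one near $\bo$. Put $k_r(\bx)=r^{-p}k(\bx/r)$. For $r\ge1$, the remainder in the second-order Taylor expansion of $\by\mapsto k_r(\bx-\by)$ at $\bo$ is at most
\[
Cr^{-p-3}\|\by\|^3(1+\|\by\|)^{p+4}(1+\|\bx\|/r)^{-p-4}
\]
in absolute value. Integrating against $|\mu|$ gives
\[
|\mu*k_r(\bx)|\le Cr^{-p-3}(1+\|\bx\|/r)^{-p-4}\le C\min\{r^{-p-3},\ r(1+\|\bx\|)^{-p-4}\}.
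\]
Sum over $r=2^j$, using the first term of the minimum when $r\ge1+\|\bx\|$ and the second otherwise. This gives $\sum_{j\ge1}|\mu*k_{2^j}|\le Cw$. Hence $\bar k_n=n^{-1}\sum_{j=1}^nk_{2^j}$ satisfies $|\mu*\bar k_n*w|\le Cw/n$.

From \eqref{eq:w} and $\int k=1$ we also get $|w*k_{1/n}-w|\le Cw/n$, $|\mu|*w\le Cw$ and $N_F*w\ge cw$ with $c>0$. Define
\[
h_n=F*w+\mu*w*(k_{1/n}-\bar k_n).
\]
Then
\[
|h_n-N_F*w|=|\mu*(w*k_{1/n}-w)-\mu*\bar k_n*w|\le Cw/n,
\]
so $h_n\ge0$ for large $n$. The Fourier transform of $k_{1/n}-\bar k_n$ has compact support in $\R^p\setminus\{\bo\}$. In particular $h_n$ integrates to one. As $\int\|\bx\|^2w(\bx)\,d\bx<\infty$, the distributions with densities $h_n$ have the required properties.

If $F$ does not have compact support, write $F=(1-\eta_R)F_R+\eta_RF^R$, where $F_R$ and $F^R$ are $F$ conditioned on $\|\bx\|\le R$ and on $\|\bx\|>R$. Let $J_{R,n}$ be the distributions just constructed for $F_R$. The mixtures $(1-\eta_R)J_{R,n}+\eta_RF^R*W$ have the required property of the characteristic function. As $n\to\infty$, they converge in $d_2$ to $\{(1-\eta_R)N_{F_R}+\eta_RF^R\}*W$. As $R\to\infty$, this limit converges to $N_F*W$, because $N_{F_R}\to N_F$ and $\eta_R\int(1+\|\bx\|^2)\,dF^R\to0$. A diagonal sequence completes the proof.
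\end{proof}

The next three lemmas serve Proposition \ref{prop:line} i). For a set $\Lambda$ of nonnegative integers, let $\mathcal{M}_\Lambda$ be the closed span of $\{t^k:k\in\Lambda\}$ in the real space $L^2(0,1)$. Call $\Lambda$ \emph{sparse} if $\sum_{k\in\Lambda}(k+1)^{-1}<\infty$. We use the following classical theorems.
\begin{itemize}
\item[(A)] (M\"untz; Clarkson--Erd\H{o}s--Schwartz; see \cite{CE} and \cite[Section 4.2]{BE}.) If $\Lambda$ is not sparse, then $\mathcal{M}_\Lambda=L^2(0,1)$. If it is sparse, each $f\in\mathcal{M}_\Lambda$ agrees almost everywhere with a series $\sum_{k\in\Lambda}c_kz^k$ convergent for $|z|<1$, and the modulus of this series on $|z|\le1/2$ is at most $C_\Lambda\|f\|_2$.
\item[(B)] (Krein; see \cite[Lecture 16]{Levin}.) An entire function that is a quotient of bounded analytic functions in each of two complementary open half-planes is of exponential type.
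\item[(C)] (Fabry.) A series $\sum_jc_jz^{\lambda_j}$ with $\lambda_j/j\to\infty$ and a finite positive radius of convergence cannot be continued analytically across any point of its circle of convergence.
\item[(D)] (See \cite[Chapters 7 and 8]{Lukacs}.) If the characteristic function of $X$ agrees near zero with a function analytic in $|z|<R$, then $\E e^{izX}$ exists and is analytic in $|\mathrm{Im}\,z|<R$. A characteristic function that is the exponential of a polynomial is normal (Marcinkiewicz). Convolution factors of a normal distribution are normal (Cram\'er). Point masses count as normal here.
\end{itemize}

\begin{lemma}\label{lem:dilate}
Let $g\in C^\infty[0,1]$ be real, and suppose that the functions $t\mapsto g(at)$, $0<a\le1$, do not span a dense subspace of $L^2(0,1)$. Then $\Lambda=\{k:g^{(k)}(0)\ne0\}$ is sparse, and $g(t)=\sum_{k\in\Lambda}c_kt^k$ on some interval $[0,t_0)$.
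\end{lemma}

\begin{proof}
Take a nonzero $h\in L^2(0,1)$ with $\int_0^1g(at)h(t)\,dt=0$ for $0<a\le1$. Differentiating at $a=0$ shows that $h\perp\mathcal{M}_\Lambda$, so $\Lambda$ is sparse by (A).

Let $b\in\mathcal{M}_\Lambda^\perp$ and put $g_b(a)=\int_0^1g(at)b(t)\,dt$. By Taylor's formula $g_b(a)=O(a^n)$ for every $n$. By Fubini's theorem $\int_0^1g_b(at)h(t)\,dt=0$ for $0<a\le1$. We claim that $g_b$ vanishes near zero.

Put $f(s)=e^{-s/2}g_b(e^{-s})$ and $\tilde h(s)=e^{-s/2}h(e^{-s})$ for $s\ge0$, and extend both by zero to $s<0$. Then $\tilde h\in L^2$, and $f$ decays faster than any exponential. Hence $\Phi(z)=\int_0^\infty f(s)e^{zs}\,ds$ is entire, and it is bounded for $\mathrm{Re}\,z\le0$. The function $k(u)=\int f(s-u)\tilde h(s)\,ds$ is in $L^2(\R)$. For $u\le0$ it equals $e^{u/2}\int_0^1g_b(e^ut)h(t)\,dt=0$. For $\mathrm{Re}\,z>0$, Fubini's theorem now gives
\[
\int_0^\infty k(u)e^{-zu}\,du=\Phi(z)\int_0^\infty\tilde h(s)e^{-zs}\,ds.
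\]
Both Laplace transforms belong to the Hardy space $H^2$ of the right half-plane, and the second is not identically zero. Thus $\Phi$ is a quotient of bounded analytic functions there, and by (B) it has exponential type. By the Paley--Wiener theorem $f$ has compact support, which proves the claim.

Consequently $\mathcal{M}_\Lambda^\perp$ is the union over $n$ of its closed subspaces $\{b:g_b=0\text{ on }[0,1/n]\}$. By Baire's theorem one of these is all of $\mathcal{M}_\Lambda^\perp$. For that $n$, the function $t\mapsto g(t/n)$ belongs to $\mathcal{M}_\Lambda$, and (A) finishes the proof.
\end{proof}

Characterizations of normality by gaps in the cumulant sequence were studied by Fryntov \cite{Fry}. We include a proof of the version we need and claim no novelty for it.

\begin{lemma}\label{lem:gap}
Suppose that a characteristic function $\varphi$ equals $e^\psi$ near zero, where $\psi(t)=\sum_{k\in\Lambda}c_kt^k$ is a convergent series with real coefficients and $\Lambda$ is sparse. Then $\varphi$ is a normal characteristic function.
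\end{lemma}

\begin{proof}
Let $R$ be the radius of convergence of $\psi$. By (D), $\varphi$ is analytic in $|\mathrm{Im}\,z|<R$. If $R<\infty$, some point of this strip with $|z|=R$ is not a zero of $\varphi$, and a branch of $\log\varphi$ continues $\psi$ across it. This contradicts (C), since the increasing enumeration of an infinite sparse set satisfies $\lambda_j/j\to\infty$. So $\psi$ is entire.

Let $m(r)=\max_{|z|\le r}|\psi(z)|$. From $|\varphi(x+iy)|\le\varphi(iy)$ we get $\mathrm{Re}\,\psi\le m(r)$ on the strip $|\mathrm{Im}\,z|<r$. The map $z\mapsto\tanh\{\pi z/(4r)\}$ sends this strip conformally onto the unit disc, and sends $[0,4r]$ onto $[0,\tanh\pi]$. As $\psi(0)=0$, the Borel--Carath\'eodory inequality gives $|\psi|\le Cm(r)$ on $[0,4r]$ with an absolute constant $C$. Applying (A) to $t\mapsto\psi(4rt)$, we get $m(2r)\le C_\Lambda C\,m(r)$ for all $r>0$. So $\psi$ has polynomial growth and is a polynomial. Marcinkiewicz's theorem now applies.
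\end{proof}

\begin{lemma}\label{lem:dense}
Let $G\in\D_1$ be non-normal with finite moments of all orders. Let $I=[-M,M]$, choose $a_0>0$ such that $\varphi_G$ has no zeros in $a_0I$, and put $\psi=\log|\varphi_G|^2$ there. Let $\Gamma$ be the group of integer linear combinations of the functions $t\mapsto\psi(at)$ on $I$, $0<a\le a_0$. Then the closure of $\Gamma$ in $C^4(I)$ contains $ct^2+u(t)$ for every real $c$ and every real smooth even $u$ that vanishes near zero.
\end{lemma}

\begin{proof}
After rescaling $G$ and $t$ we may take $M=a_0=1$. All functions involved are even, so we work in $C^4[0,1]$. Let $\mathcal{E}$ be the closure of $\Gamma$. The curve $\gamma(a)=\psi(a\,\cdot)$, $0\le a\le1$, is smooth in $C^4[0,1]$ and $\gamma(0)=0$. For $0<a<1$ and real $s$,
\[
s\gamma'(a)=\lim_{n\to\infty}n\{\gamma(a+s/n)-\gamma(a)\}\in\mathcal{E}.
\]
Since also $\gamma(a)=\int_0^a\gamma'$, the closed group $\mathcal{E}$ equals the closed real span of the $\gamma'(a)$. In particular it is a linear space, and it contains $\gamma^{(k)}(0)=\psi^{(k)}(0)t^k$ for every $k$. As $\psi''(0)=-2\Var(G)\ne0$, it contains $t^2$.

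Let $\psi_0$ be $\psi$ minus its Taylor polynomial of degree four, and put $g=\psi^{(5)}$. Then $\psi_0(a\,\cdot)\in\mathcal{E}$. This function has fifth derivative $a^5g(a\,\cdot)$, and its derivatives of orders $0,\ldots,4$ vanish at zero.

The functions $g(a\,\cdot)$, $0<a\le1$, span a dense subspace of $L^2(0,1)$. Otherwise Lemma \ref{lem:dilate}, five integrations and the evenness of $\psi$ would express $\psi$ near zero as a power series with a sparse set of exponents. Then $|\varphi_G|^2$ would be normal by Lemma \ref{lem:gap}, and $G$ would be normal by Cram\'er's theorem. So we can approximate $u^{(5)}$ in $L^2(0,1)$ by linear combinations of the $g(a\,\cdot)$. Integrating five times from zero shows that $u\in\mathcal{E}$.
\end{proof}

The last lemma provides the noise for Proposition \ref{prop:line} ii). Distributions of this kind go back to Linnik's work on identically distributed linear forms; see \cite[Chapter 2]{KLR}.

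\begin{lemma}\label{lem:linnik}
Let $\alpha=4j+1$ with $j\ge1$ an integer. For all sufficiently small $\eta>0$, the function $\varphi(t)=\exp(-t^2/2-\eta|t|^\alpha)$ is the characteristic function of a distribution with a density and with finite moments of all orders below $\alpha$.
\end{lemma}

\begin{proof}
Write $\varphi(t)=e^{-t^2/2}-\eta|t|^\alpha e^{-t^2/2}+\eta^2r_\eta(t)$, where
\[
r_\eta(t)=t^{2\alpha}e^{-t^2/2}\int_0^1(1-\theta)e^{-\theta\eta|t|^\alpha}\,d\theta.
\]
Since $2\alpha>\alpha+1$, we have $r_\eta\in C^{\alpha+1}(\R)$, and its derivatives up to that order are bounded in $L^1$ uniformly in $0<\eta\le1$. The inverse Fourier transform of $\varphi$ is therefore the real function
\[
(2\pi)^{-1/2}e^{-x^2/2}+\eta q(x)+\eta^2O\{(1+|x|)^{-\alpha-1}\},
\]
uniformly in $\eta$, where $q(x)=-\pi^{-1}\int_0^\infty t^\alpha e^{-t^2/2}\cos(tx)\,dt$ is bounded. Integrating by parts $\alpha+2$ times gives
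\[
|x|^{\alpha+1}q(x)\to-i^{\alpha+1}\alpha!/\pi=\alpha!/\pi\qquad\text{as }|x|\to\infty.
\]
Hence, for small $\eta$, the term $\eta q$ is positive and dominates the error outside a fixed compact interval. On that interval the Gaussian term dominates the other two. So the inverse transform is positive and $O(|x|^{-\alpha-1})$, and it integrates to $\varphi(0)=1$.
\end{proof}

\end{document}
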